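# Which Records Do Parameters Reveal When the Loss Goes to Zero?

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference scores derived from the stationary state of stochastic gradient descent (SGD) divide by the minimum training loss, so they do not apply to models that fit their data perfectly. For such models, existing theory locates leakage in the support vectors, since other records do not affect the limiting classifier. We show that for logistic regression on separable data, the true boundary lies at **3/2 times the minimum margin**. Below it, an efficient attack on the final parameters recovers membership with error tending to zero. Above it, the record has an $(\varepsilon,\delta)$ guarantee that is uniform in the training time, although no noise is added and the exact parameters are released. The threshold does not depend on the learning rate, minibatch size or dimension. We also determine the threshold for attacks that see only the record's loss, which can be as low as 1. Finally, shuffling the data raises the threshold for parameters to at least 2.

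## 1 Introduction

Membership inference asks whether a given record was used to train a model. Sablayrolles et al. (2019) showed that the record's loss is all an attacker needs when the parameters follow a Gibbs distribution. Suri et al. (2024) replaced that distribution with a Gaussian approximation to the stationary state of SGD. They obtained the Inverse Hessian Attack (IHA), which also uses gradients and curvature.

Their optimal score has a factor $1/L_*$, where $L_*$ is the training loss at the minimum, and they note that the stationary fluctuations vanish when $L_*=0$. Yet classifiers are often trained toward zero loss. The noise of SGD then disappears, and so do the gradients of the individual records. Whether a record stays hidden depends on which disappears faster.

The theory of implicit bias suggests an answer. On separable data, SGD converges in direction to the maximum-margin classifier (Soudry et al., 2018; Nacson et al., 2019), which depends only on the support vectors. Attacks built on this fact accordingly look for records on the margin (Haim et al., 2022; Smorodinsky et al., 2026). We ask what happens to the remaining records: *how far beyond the margin must a record lie for SGD to keep hiding it?*

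**Contributions.** Let $\theta>1$ be the record's limiting margin divided by the minimum margin. We analyze discrete-time SGD on the logistic loss, without any Gaussian approximation.

- The parameters reveal membership with certainty in the limit when $\theta<3/2$, and no attack does so when $\theta>3/2$ (Theorem 3.1). Under a curvature condition, very fine rounding makes the transition all-or-nothing (Theorem 3.2).
- For the record's loss, the threshold is $1+\min\{a,1/2\}$, where $a$ is the smallest eigenvalue of the rescaled Hessian (Theorem 3.3). This locates the band of margins in which the parameters expose a record and its loss does not.
- We give an attack whose score converges almost surely to the membership bit. With shuffled batches it succeeds for all $\theta<2$ (Theorem 3.4).

To our knowledge, these are the first sharp membership inference thresholds for records that have no effect on the limiting classifier. Appendix A discusses related work.

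## 2 Preliminaries

This section defines the inference problem (Section 2.1) and describes the path of SGD (Section 2.2).

### 2.1 Membership Inference

Fix records $x_1,\dots,x_n\in\mathbb R^d$, each already multiplied by its $\pm1$ label. The target is $x_1$, with membership bit $m$. Set $m_1=m$ and $m_i=1$ for $i\ge2$. With the normalization of Suri et al. (2024), the training loss is

$$L_m(w)=\frac1n\sum_{i=1}^n m_i\,\ell(w,x_i),\qquad \ell(w,x)=\ln(1+e^{-x^\top w}).$$

We work in their leave-one-out setting. The attacker knows all records, the hyperparameters and the number of steps $T$, but not the initialization or the batches. We write $\mathbb P_m$ for probability when the bit is $m$.

**Definition 2.1 (Exposure and Protection).** Let $Y_T$ be what the attacker observes after $T$ steps. The record is *exposed* by $Y_T$ if the total variation distance between its laws under $\mathbb P_0$ and $\mathbb P_1$ tends to 1. The record is *protected* if for every $\delta>0$ there is an $\varepsilon<\infty$ such that

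$$\mathbb P_m(Y_T\in E)\le e^{\varepsilon}\,\mathbb P_{1-m}(Y_T\in E)+\delta\qquad\text{for all }T,\text{ all Borel }E,\text{ and }m\in\{0,1\}.\tag{1}$$

Protection is per-instance differential privacy (Wang, 2019), uniformly over time. It excludes exposure. It also forces the true positive rate of any sequence of attacks to vanish whenever the false positive rate does.

### 2.2 SGD Dynamics on Separable Data

Let $g(z)=1/(1+e^z)$. For any learning rate $\lambda>0$ and batch size $1\le S<n$, SGD runs

$$w_{t+1}=w_t+\frac\lambda S\sum_{i\in B_t}m_i\,g(x_i^\top w_t)\,x_i .$$

The initialization $w_0$ is a nondegenerate Gaussian, independent of the batches. By default, the $B_t$ are independent uniform $S$-subsets of $\{1,\dots,n\}$. We say the batches are *shuffled* if instead $S$ divides $n$ and the batches of each epoch partition the indices.

Let $\hat w$ minimize $|w|$ subject to $x_i^\top w\ge1$ for all $i\ge2$. Put $\theta_i=x_i^\top\hat w$, and let $\mathcal I=\{i\ge2:\theta_i=1\}$ index the support vectors.

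**Assumption 1 (Generic Separable Data).** The vector $\hat w$ exists, the support vectors are linearly independent, and $\hat w=\sum_{i\in\mathcal I}\beta_ix_i$ with every $\beta_i>0$.

**Assumption 2 (Target Beyond the Margin).** We have $\theta:=\theta_1>1$.

Assumption 1 holds for almost every separable dataset (Soudry et al., 2018, Appendix B). Assumption 2 implies that the maximum-margin classifier is the same with and without the target. Both are in force throughout.

Let $V$ be the span of the support vectors, with orthogonal projection $\Pi$, and let $\Pi^\perp=I-\Pi$. Define

$$A=\sum_{i\in\mathcal I}\beta_ix_ix_i^\top,\qquad a=\text{the smallest eigenvalue of }A.$$

Since $A\hat w=\hat w$, we have $0\le a\le1$. Moreover, $a=0$ exactly when $V\ne\mathbb R^d$. Let $\rho\in V$ solve $(\lambda/n)e^{-x_i^\top\rho}=\beta_i$ for $i\in\mathcal I$, and write

$$u_t=\hat w\ln t+\rho,\qquad r_t=w_t-u_t .$$

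**Lemma 2.1 (Path of SGD).** *For either sampling scheme and either $m$, there are almost surely $r_\infty\in V^\perp$ and $c>0$ with $r_t=r_\infty+O(t^{-c})$.*

Nacson et al. (2019) proved that $r_t$ is bounded for small $\lambda$. Appendix B proves the version above. It follows that $L_m(w_t)\asymp1/t$, that $\ell(w_t,x_1)\asymp t^{-\theta}$, and that $\lambda t\,\nabla^2L_m(w_t)\to A$.

## 3 Parameters Reveal Records Beyond the Margin

We first explain where the number 3/2 comes from (Section 3.1). We then state the thresholds (Section 3.2) and give an attack that attains them (Section 3.3).

### 3.1 Limitations of the Stationary Analysis

The signal term in the score of Suri et al. (2024) is proportional to $|H^{-1}\nabla\ell|^2/L_*$, where $H$ is the Hessian. Inserting the values at time $T$ gives

$$T^{2}\cdot T^{-2\theta}\cdot T=T^{3-2\theta}.$$

This suggests that a record is exposed when its loss is much larger than the training loss raised to the power $3/2$.

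The calculation is only a heuristic. There is no stationary state, the Hessian may be singular, and slow directions retain more than the stationary amount of noise. Moreover, given the initialization, $w_T$ takes only finitely many values. Two laws that resemble the same Gaussian at a coarse scale may still be distinguishable at a fine one, so a central limit theorem cannot establish (1).

### 3.2 Optimal Membership Inference at Zero Loss

**Theorem 3.1 (Three-Halves Threshold).** *The record is exposed by $w_T$ if $\theta<3/2$, and protected if $\theta>3/2$.*

The proof is in Appendix D. To prove protection, we run SGD backward from the same final parameters under both hypotheses. Between times $t$ and $2t$, the target moves the parameters by about $t^{2-\theta}$ ordinary steps. We cancel this by editing that many batches. Batch counts fluctuate by $\sqrt t$, so the edits have summable cost when $\theta>3/2$. A batch can only be edited a whole number of times, which leaves a rounding error. Running backward magnifies this error until further edits can remove it, and the initialization absorbs the last remainder.

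Protection bounds the leakage without making it vanish. The next theorem, proved in Appendix E, gives vanishing leakage at any precision coarser than one SGD step.

**Theorem 3.2 (Forgetting).** *Suppose $a>1/2$ and $\theta>3/2$. For some constant $C$, the two laws of $w_T$ can be coupled to lie within $C/T$ of each other with probability tending to 1. Hence, if $w_T$ is rounded to a cubic grid with a public uniform offset and mesh $\sigma_T\gg1/T$, the total variation distance between the two observations tends to 0.*

Our attack tolerates errors of size $o(T^{1-\theta})$. So for $a>1/2$ and mesh $T^{-3/4}$, the optimal advantage tends to 1 below the threshold and to 0 above it.

We next consider attackers who observe only the target's loss. They may still train any number of reference models, as in LiRA (Carlini et al., 2022) and the leave-one-out attack of Ye et al. (2022). Let $\Pi_a$ project onto the eigenspace of $A$ for the eigenvalue $a$.

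**Theorem 3.3 (Threshold for the Loss).** *Suppose $\Pi_ax_1\neq0$, which holds for almost every target. The record is exposed by $\ell(w_T,x_1)$ if $\theta<1+\min\{a,1/2\}$, and protected if $\theta>1+\min\{a,1/2\}$.*

Appendix F gives the proof. For $1+a<\theta<3/2$, the parameters therefore expose a record that its loss protects. If the support vectors do not span $\mathbb R^d$, this band is the whole interval $(1,3/2)$. The reason is that the loss includes a trace of the initialization of size $T^{-a}$ in the logit, which an attacker holding the parameters can remove.

### 3.3 Trajectory Matching Attack

The attack builds a full-batch path without the target that matches the model in its slow directions. It then measures how far the model has run ahead along $\hat w$.

Let $\nu_0=1/2$ for independent batches and $\nu_0=1$ for shuffled batches. Choose $\nu\in(\theta-1,\nu_0)$ that is not an eigenvalue of $A$. Let $P$ project onto the eigenspaces with eigenvalues above $\nu$, and put $s=\lceil\ln T\rceil$. Let $\operatorname{clip}$ be the nearest-point map onto the ball of radius $1/\ln s$ around $r_T$, and set

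$$N_t(r)=-\lambda\nabla L_0(u_t+r)-(u_{t+1}-u_t)+Ar/t .$$

Start from the zero sequence $v=(v_s,\dots,v_T)$. Repeat $s$ times: replace $v$ by the solution $v^+$ of the linear system

$$v^+_{t+1}=(I-A/t)v^+_t+N_t(\operatorname{clip}v_t),\qquad Pv^+_s=0,\qquad (I-P)v_T^+=(I-P)r_T.\tag{2}$$

The score is

$$\operatorname{TMA}(x_1)=\frac{(2-\theta)\,n}{\theta\lambda T}\cdot\frac{\hat w^\top(r_T-v_T)}{\ell(w_T,x_1)} .$$

Computing it takes $O(T\ln T)$ full gradient evaluations and no hold-out data.

**Theorem 3.4 (Consistency of the Score).** *If $\theta<1+\nu_0$, then $\operatorname{TMA}(x_1)\to m$ almost surely. This remains true if $w_T$ is observed with error $o(T^{1-\theta})$.*

The proof is in Appendix C. It shows that, with $H=A/(\lambda T)$, the target's displacement $r_T-v_T$ is to leading order

$$-\frac mn\Big(H-\frac{\theta-1}{\lambda T}I\Big)^{-1}P\,\nabla\ell(w_T,x_1),$$

where the inverse is taken on the range of $P$. This is the inverse-Hessian vector product of IHA, with a *negative* damping term determined by the record's margin.

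## 4 An Example

Take $x_2=(1,\tfrac12)$, $x_3=(1,-\tfrac12)$, $x_1=(\theta,1)$ and $S=1$. Then $\hat w=(1,0)$ and $A=\operatorname{diag}(1,\tfrac14)$. Our theorems give the following outcomes for every learning rate.

| Margin ratio | Loss, independent batches | Parameters, independent batches | Parameters, shuffled batches |
|---|---|---|---|
| $1<\theta<5/4$ | exposed | exposed | exposed |
| $5/4<\theta<3/2$ | protected | exposed | exposed |
| $3/2<\theta<2$ | protected | protected | exposed |
| $\theta>2$ | protected | protected | not determined here |

In every row, the limiting classifier is the same whether or not the target is a member.

## 5 Conclusion

When SGD drives the logistic loss to zero, its parameters reveal every record whose margin is less than 3/2 times the minimum. An audit that checks only support vectors, or only losses, can miss these records.

**Limitations.** The results concern linear classifiers without momentum or weight decay, with the data fixed as $T\to\infty$. The constant $\varepsilon$ depends on the data and hyperparameters and may be very large. We do not settle the cases where $\theta$ equals a threshold, and we do not claim that 2 is sharp for shuffling. Theorem 3.3 concerns the target's own loss, since exact queries at $d$ chosen inputs determine a linear model. We report no experiments.

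### Broader Impact Statement

The attack needs all other training records, so its main use is auditing. Our protection result is specific to the dataset and does not replace worst-case differential privacy.

## A Related Work

### A.1 Membership Inference

**Implicit bias.** Haim et al. (2022) and Golbari et al. (2025) build attacks from the optimality conditions of the maximum-margin problem. Smorodinsky et al. (2026) prove guarantees for networks that satisfy these conditions. Their membership result concerns nearly orthogonal data, where all training records lie on the margin. Our targets have zero dual coefficient and are invisible to these conditions.

**Randomness of SGD.** Hyland and Tople (2019) estimate the privacy provided by the random seed empirically. Leemann et al. (2023) analyze minibatch gradients through a large-batch Gaussian limit. Jagielski et al. (2023) study the forgetting of records that are no longer trained on, whereas our target is sampled throughout.

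Feldman et al. (2018) and Altschuler and Talwar (2022) bound last-iterate privacy by absorbing a displacement gradually into injected noise. Our protection proof adapts that idea to discrete batch counts. Chua et al. (2024) separate shuffling from independent sampling for SGD with added noise.

### A.2 SGD Dynamics

The logarithmic path and the vector $\rho$ come from Soudry et al. (2018) and Nacson et al. (2019). Wu et al. (2023) treat full-batch descent with arbitrary step sizes. The averaging in Lemma B.1 and the special role of the eigenvalue 1/2 are familiar from stochastic approximation (Kushner and Yin, 2003). System (2) is an instance of the Lyapunov–Perron method (Coppel, 1978).

## B Proof for Lemma 2.1 and Auxiliary Estimates

Put $\eta=\lambda/n$, $f_i(w)=\eta\, g(x_i^\top w)x_i$ and $F_m=\sum_im_if_i=-\lambda\nabla L_m$. With $\zeta_{t,i}=(n/S)\mathbf 1[i\in B_t]$, an SGD step adds $\sum_im_i\zeta_{t,i}f_i(w_t)$. Fix $\gamma\in(0,1/4]$ such that $\theta_i>1+\gamma$ for all $i\notin\mathcal I$.

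The *$R$-tube* at time $t$ is the ball of radius $R$ around $u_t$. Constants may depend on the data, $\lambda$, $S$, the tube radius and fixed exponents, but not on times.

Let $\Psi(r)=\sum_{i\in\mathcal I}\beta_i(e^{-x_i^\top r}+x_i^\top r)$, and note that $g(z)=e^{-z}(1-g(z))$. In a tube, $f_i$ and its first two derivatives are $O(t^{-\theta_i})$. Uniformly in $m\in[0,1]$,

$$\begin{aligned}F_m(u_t+r)-(u_{t+1}-u_t)&=-\nabla\Psi(r)/t+O(t^{-1-\gamma}),\\ DF_m(u_t+r)&=-A/t+O(|\Pi r|/t+t^{-1-\gamma}).\end{aligned}\tag{3}$$

### B.1 Boundedness

Let $K=1$ for independent batches and $K=n/S$ for shuffled ones, and let $t$ be a large multiple of $K$. Write $g_i=g(x_i^\top w_t)$, $G=\sum_im_ig_i$ and $p_i=x_i^\top r_t$. Set $\beta_i=0$ for $i\notin\mathcal I$.

Steps are bounded and $|(\ln g)'|\le1$. Over the next $K$ steps, each $g_i$ therefore changes by a bounded factor. Hence $w$ moves by $O(G)$, and so each $g_i$ in fact changes by a factor $e^{O(G)}$. Conditioning on the past gives, for some $\delta_i=O(G)$,

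$$\mathbb E_t|r_{t+K}|^2\le|r_t|^2+2K\sum_ip_i\Big(\eta m_ig_ie^{\delta_i}-\frac{\beta_i}t\Big)+CG^2+\frac{C(1+|r_t|)}{t^2}.\tag{4}$$

We use that $\eta e^{-x_i^\top w_t}$ equals $\beta_ie^{-p_i}/t$ for $i\in\mathcal I$ and is at most $Ct^{-1-\gamma}e^{-p_i}$ otherwise. Fix a large constant $M$.

*Case $G\le M/t$.* Here $\eta g_ie^{\delta_i}=\eta e^{-x_i^\top w_t}+O_M(t^{-2})$ whenever $m_i=1$. Since $p(e^{-p}-1)\le0$ and $pe^{-p}\le1$, the sum in (4) is at most $C_M(1+|r_t|)t^{-1-\gamma}$. Also $G^2\le M^2t^{-2}$.

*Case $G>M/t$.* Each summand is at most $C/t$, with $C$ independent of $M$. For $p_i\ge0$, use $pe^{-p}\le1$. For $p_i<0$, the summand is nonpositive unless $i\in\mathcal I$ and $|p_i|\le C$, because $g(z)\ge\frac12\min\{1,e^{-z}\}$.

Some $j$ with $m_j=1$ has $g_j\ge G/n$, and therefore $e^{-p_j}\ge cM$. Its summand is at most $-cG\ln(cM)$. For large $M$, this outweighs the other summands and the term $CG^2\le CnG$.

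In both cases,

$$\mathbb E_t|r_{t+K}|^2\le(1+Ct^{-1-\gamma})|r_t|^2+Ct^{-1-\gamma}.$$

A nonnegative process satisfying such an inequality with summable errors converges almost surely (Robbins and Siegmund, 1971). Thus $\sup_{t\ge1}|r_t|<\infty$ almost surely.

### B.2 Averaging

Given $s$, let $Z_{t,i}=\sum_{j=s}^{t-1}(\zeta_{j,i}-1)$. Call the batches *$(\nu,s)$-regular* if $|Z_{t,i}|\le t^{1-\nu}$ for all $i$ and all $t\ge s$. For each $\nu<\nu_0$, this holds almost surely for all large $s$. For independent batches, this follows from the law of the iterated logarithm. For shuffled batches, $Z$ is bounded.

**Lemma B.1 (Averaging).** *Fix $R$. Let $s$ be large, $m\in[0,1]$ and $|r_s|\le R$, and let the batches be $(\gamma,s)$-regular. Then the path stays in the $(R+1)$-tube, and for $t\ge s$,*

$$|\Pi r_t|\le(|\Pi r_s|+Cs^{-\gamma})(s/t)^c,\qquad|\Pi^\perp(r_t-r_s)|\le Cs^{-\gamma}.\tag{5}$$

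*If the batches are also $(\nu,s)$-regular, then $\tilde w_t=w_t-\sum_im_iZ_{t,i}f_i(w_t)$ satisfies*

$$|\tilde w_t-w_t|\le Ct^{-\nu},\qquad\tilde w_{t+1}=\tilde w_t+F_m(\tilde w_t)+O(t^{-1-\nu}).\tag{6}$$

*Proof.* While the path is in the tube, (6) follows from the identity

$$\tilde w_{t+1}-\tilde w_t=F_m(w_t)-\sum_im_iZ_{t+1,i}\big(f_i(w_{t+1})-f_i(w_t)\big).$$

Take $\nu=\gamma$ and $\tilde r_t=\tilde w_t-u_t$. By (3),

$$\tilde r_{t+1}=\tilde r_t-\nabla\Psi(\tilde r_t)/t+O(t^{-1-\gamma}).$$

The function $\Psi$ depends only on $\Pi r$. On bounded subsets of $V$ it is smooth and strongly convex, with minimum at 0. So for some $c\in(0,\gamma)$,

$$|\Pi\tilde r_{t+1}|\le(1-c/t)|\Pi\tilde r_t|+Ct^{-1-\gamma}.$$

The increments of $\Pi^\perp\tilde r_t$ are $O(t^{-1-\gamma})$. Summing gives (5), which by induction keeps the path in the tube. ∎

Lemma 2.1 follows from boundedness and (5).

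### B.3 Derivatives and Densities

Let $\pi_{j,T}=\prod_{t=j}^{T-1}(1-a/t)$, so that $\pi_{j,T}\asymp(j/T)^a$.

**Lemma B.2 (Derivatives).** *Under the first hypotheses of Lemma B.1, for $s\le j\le T$,*

$$\Big\|\frac1{\pi_{j,T}}\frac{\partial w_T}{\partial w_j}-\prod_{t=j}^{T-1}\frac{I-A/t}{1-a/t}\Big\|\le C(|\Pi r_s|+s^{-\gamma}),\qquad\Big|\frac{\partial w_T}{\partial m}\Big|\le C\sum_{j=s}^{T-1}j^{-\theta}(j/T)^a,$$

*where the last derivative holds $w_s$ fixed.*

*Proof.* Let $M_t$ be the Jacobian of step $t$, and let $\Gamma_t=I-\sum_im_iZ_{t,i}Df_i(w_t)=I+O(t^{-\gamma})$. Expanding and using $Z_{t+1,i}-Z_{t,i}=\zeta_{t,i}-1$ gives

$$\Gamma_{t+1}M_t\Gamma_t^{-1}=I+DF_m(w_t)+O(t^{-1-\gamma})=I-A/t+E_t .$$

By (3) and (5), $\sum_t\|E_t\|\le C(|\Pi r_s|+s^{-\gamma})$. Each matrix $(I-A/t)/(1-a/t)$ has norm 1, so multiplying out gives the first bound. The second follows by the chain rule, since $f_1(w_j)=O(j^{-\theta})$. ∎

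**Lemma B.3 (Densities).** *For every $t$, the law of $w_t$ has a density $p_t^m$ that is bounded away from zero on bounded sets.*

*Proof.* Each step map $\Phi$ is the identity plus a bounded, Lipschitz, analytic map. It is onto by Brouwer's theorem. By Sard's theorem its Jacobian determinant is not identically zero, so by analyticity it is nonzero almost everywhere. Hence $\Phi$ preserves absolute continuity.

For bounded $E$, the set $\Phi^{-1}(E)$ lies within a fixed distance of $E$ and has volume at least $\operatorname{vol}(E)/\operatorname{Lip}(\Phi)^d$. The lower bound now follows by induction on $t$. ∎

In particular, the two laws of $w_T$ are equivalent for each $T$. So it suffices to prove (1) for all large $T$.

## C Proof for Theorem 3.4

Write $\kappa=\theta-1<\nu$. For sequences on $[s,T]$, let $\|\Delta\|=\max_tt^\nu|\Delta_t|$.

**The linear system.** The equation $\Delta_{t+1}=(I-A/t)\Delta_t+e_t$, with $P\Delta_s$ and $(I-P)\Delta_T$ prescribed, has a unique solution, and

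$$\|\Delta\|\le C\Big(s^\nu|P\Delta_s|+T^\nu|(I-P)\Delta_T|+\max_tt^{1+\nu}|e_t|\Big).\tag{7}$$

To see this, diagonalize $A$. For an eigenvalue $\sigma$, we have $\prod_{j=k}^{t-1}(1-\sigma/j)=(k/t)^\sigma e^{O(1/k)}$.

- If $\sigma>\nu$, solve forward and use $\sum_{k<t}(k/t)^\sigma k^{-1-\nu}=O(t^{-\nu})$.
- If $\sigma<\nu$, solve backward and use the same bound for the sum over $k\ge t$.

**Contraction.** Fix a realization for which Lemma 2.1 and regularity hold, and let $T\to\infty$. On the clipping ball we have $\Pi r=o(1)$. By (3), $N_t\circ\operatorname{clip}$ therefore has Lipschitz constant $o(1)/t$, uniformly for $t\in[s,T]$. By (7), the map $v\mapsto v^+$ contracts by a factor $o(1)$. Let $v^*$ be its fixed point.

**Comparison with SGD.** Let $\tilde r_t=\tilde w_t-u_t$. It lies within $O(s^{-c})$ of $r_T$, so clipping leaves it unchanged. By (6), the difference $\Delta=\tilde r-v^*$ solves the linear equation with

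$$e_t=N_t(\operatorname{clip}\tilde r_t)-N_t(\operatorname{clip}v^*_t)+m\,(q+o(1))\,t^{-\theta}x_1+O(t^{-1-\nu}),$$

where

$$q=\eta e^{-x_1^\top(\rho+r_\infty)}=\lim_{T\to\infty}\eta T^\theta\ell(w_T,x_1).$$

The boundary values satisfy $P\Delta_s=O(1)$ and $(I-P)\Delta_T=o(T^{-\kappa})$, even with the permitted observation error. So (7) gives $\|\Delta\|\le o(1)\|\Delta\|+O(T^{\nu-\kappa})$, and hence $\|\Delta\|=O(T^{\nu-\kappa})$.

Let $\Delta^\circ$ solve the linear equation with zero boundary values and $e_t=mqt^{-\theta}x_1$. A second application of (7) gives $\|\Delta-\Delta^\circ\|=o(T^{\nu-\kappa})$. For $\sigma>\nu$,

$$\sum_{k=s}^{T-1}(k/T)^\sigma k^{-\theta}\sim\frac{T^{-\kappa}}{\sigma-\kappa},$$

which evaluates $\Delta^\circ_T$. Finally, $\|v^*\|=O(T^\nu)$, so $s$ iterations give $|v_T-v_T^*|=O(1/T)$. Together,

$$r_T-v_T=mq\,T^{-\kappa}(A-\kappa I)^{-1}Px_1+o(T^{-\kappa}).\tag{8}$$

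Since $A\hat w=P\hat w=\hat w$, we obtain

$$\hat w^\top(r_T-v_T)=\Big(\frac{mq\theta}{2-\theta}+o(1)\Big)T^{1-\theta}.$$

Substituting the limit that defines $q$ completes the proof. ∎

## D Proof for Theorem 3.1

Exposure follows by thresholding the score of Theorem 3.4 at $1/2$. It remains to prove protection.

### D.1 Editing a Block of Batches

Let $\mathcal B$ be the set of $S$-subsets. A *word* is a sequence of batches, and its *type* records how often each batch occurs. For each $i\in\mathcal I$, fix a batch $B_i^-$ that contains 1 but not $i$. Let $B_i^+$ be the same batch with 1 replaced by $i$.

For $k\in\mathbb Z^{\mathcal I}$, write $|k|=\sum_i|k_i|$. To *$k$-edit* a word $\omega$, first form a new type by adding $k_i$ to the count of $B_i^+$ and subtracting $k_i$ from the count of $B_i^-$, for every $i$. Then choose uniformly among the words of the new type that are closest to $\omega$ in Hamming distance. At most $|k|$ positions change. Let $\mathsf E_k(\omega,\omega')$ be the probability of obtaining $\omega'$.

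Fix $0<\nu<1/2$. A word of length $\Lambda$ is *typical* if every count is within $\Lambda^{1-\nu}$ of $\Lambda/|\mathcal B|$. By Hoeffding's inequality, a uniform word fails to be typical with probability at most $2|\mathcal B|\exp(-2\Lambda^{1-2\nu})$.

**Lemma D.1 (Cost of an Edit).** *If $\Lambda$ is large and $|k|\le\Lambda^{1-\nu}$, then every typical word can be $k$-edited, and for every $\omega'$,*

$$\sum_{\omega\text{ typical}}\mathsf E_k(\omega,\omega')\le\exp(C|k|\Lambda^{-\nu}).$$

*Proof.* All counts of a typical word exceed $|k|$, so the edit is possible. The type $N'$ of $\omega'$ determines the type $N$ of $\omega$, which we may assume is typical.

Editing commutes with permutations of the positions, so the sum is the same for all words of type $N'$. It therefore equals the ratio of the sizes of the two type classes, $\prod_BN'_B!/N_B!$. After cancellation, the numerator and denominator have the same number of factors, at most $|k|$. Each factor is $(\Lambda/|\mathcal B|)(1+O(\Lambda^{-\nu}))$. ∎

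**Lemma D.2 (Effect of an Edit).** *Consider a block $[t,t')$ of length $\Lambda\le t$, with $t$ large. Let $w_j$ follow a word $\omega$ with bit $m$, and let $w'_j$ follow a $k$-edit of $\omega$ with bit $m'$, both inside a fixed tube. Let $\sigma$ be either endpoint of the block, and put*

$$\Delta_j=w_j'-w_j,\qquad b_i=(n/S)f_i(w_\sigma),\qquad D=|\Delta_\sigma|+|k|/t+\Lambda t^{-\theta}.$$

*Then $|\Delta_j|\le CD$, and this also holds for a partial path started from $\sigma$. The log-determinants of the two Jacobians over the block differ by at most $CD$. Moreover, $\Delta_{t'}-\Delta_t=\sum_ik_ib_i+e$, where*

$$|e|\le C(\Lambda/t+t^{-\gamma})D+C\Lambda t^{-\theta},\qquad|\Pi^\perp e|\le Ct^{-\gamma}D+C\Lambda t^{-\theta}.$$

*Proof.* Let $\phi_B^m$ be the increment for batch $B$. It and its first two derivatives are $O(1/t)$, and their $\Pi^\perp$ parts are $O(t^{-1-\gamma})$. Split $\Delta_{j+1}-\Delta_j$ as

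$$[\phi^{m'}_{B'_j}(w'_j)-\phi^{m'}_{B'_j}(w_j)]+[\phi^{m'}_{B'_j}(w_j)-\phi^{m'}_{B_j}(w_j)]+[\phi^{m'}_{B_j}(w_j)-\phi^{m}_{B_j}(w_j)].$$

The first bracket is $O(|\Delta_j|/t)$. The second is $O(1/t)$ and vanishes at all but $|k|$ positions. The third is $O(t^{-\theta})$. Gronwall's inequality, in either time direction, gives $|\Delta_j|\le CD$. The same splitting applied to $\ln\det(I+D\phi)$ gives the bound on the Jacobians.

In the second bracket, replacing $w_j$ by $w_\sigma$ costs $O(\Lambda/t^2)$ at each edited position. After this replacement, the sum over $j$ depends only on the change of type, and equals $\sum_ik_ib_i+O(|k|t^{-\theta})$. This bounds $e$. Applying $\Pi^\perp$ to the three brackets and using $b_i\in V$ bounds $\Pi^\perp e$. ∎

The vectors $tb_i$ are multiples of the support vectors, with coefficients bounded above and below. So for any $z\in V$, rounding its coordinates in the basis $(b_i)$ gives $k$ with

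$$\Big|z-\sum_ik_ib_i\Big|\le C/t,\qquad|k|\le C(t|z|+1).\tag{9}$$

### D.2 Comparing the Densities

Fix $\delta>0$, a bit $m$, and $m'=1-m$. Let $\kappa=\min\{\theta-1,1\}>1/2$ and choose $\nu\in(1-\kappa,1/2)$. We will choose $R$, then a small $h$, then a large $s$, then $M$, all independently of $T$. Constants written $C$ do not depend on $h$, while those written $C_h$ may.

**The good event.** For $T\ge2s$, split $[s,T)$ at times $s=t_0<\dots<t_J=T$ with $1+h\le t_{l+1}/t_l\le1+3h$. Let $\mathcal G$ be the event that all of the following hold:

- $|r_t|\le R$ for all $t\in[s,T]$;
- the word in every block is typical;
- $p_s^m(w_s)\le M$.

Appendix B.1, Hoeffding's inequality and the choice of $M$ give $\mathbb P_m(\mathcal G)\ge1-\delta$ for all such $T$.

**A formula for the density.** For large $t$, each step map is injective on the open $(R+2)$-tube, and its image contains the $(R+1)$-tube at the next time. This is because its increment has size and Lipschitz constant $O(1/t)$.

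Fix an endpoint $w$. Call a word $\omega$ on $[s,T)$ *admissible* for a given bit if some path in the open $(R+2)$-tube follows $\omega$ and ends at $w$. This path is unique. Let $y$ be its starting point and $\mathcal J>0$ its Jacobian determinant. Put

$$W_m(\omega)=|\mathcal B|^{-(T-s)}\,p_s^m(y)/\mathcal J.$$

By change of variables, for almost every $w$:

- the law of $w_T$ under $\mathbb P_m$, restricted to $\mathcal G$, has density $\sum_{\omega\text{ good}}W_m(\omega)$, where *good* means admissible with a path satisfying $\mathcal G$;
- $p_T^{m'}(w)\ge\sum_{\omega'\text{ admissible}}W_{m'}(\omega')$.

**Steering backward.** Given a good $\omega$, we construct a random admissible $\omega'$ for the bit $m'$. Start with $w'_T=w$ and treat the blocks from last to first. In block $l$, take $\sigma=t_{l+1}$ and choose $k^{(l)}$ by (9) with $z=\Pi\Delta_{t_{l+1}}$. Apply a $k^{(l)}$-edit to that block of $\omega$, and extend $w'$ backward by the local inverses.

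Let $d_l=\max\{|\Pi\Delta_{t_l}|,|\Pi^\perp\Delta_{t_l}|\}$. In Lemma D.2 we have $D\le C(d_{l+1}+t_l^{-\kappa})$. The edit cancels $\Pi\Delta_{t_{l+1}}$ up to $C/t_l$, so

$$\begin{aligned}|\Pi\Delta_{t_l}|&\le C(h+t_l^{-\gamma})d_{l+1}+Ct_l^{-\kappa},\\|\Pi^\perp\Delta_{t_l}|&\le(1+Ct_l^{-\gamma})d_{l+1}+Ct_l^{-\kappa}.\end{aligned}$$

Choose $h$ with $Ch\le1$. Then $d_l\le(1+Ct_l^{-\gamma})d_{l+1}+Ct_l^{-\kappa}$ and $d_J=0$. Since the $t_l$ grow geometrically,

$$d_l\le C_ht_l^{-\kappa},\qquad|k^{(l)}|\le C_ht_l^{1-\kappa}.\tag{10}$$

For large $s$, these bounds justify the construction by backward induction. Each edit meets the size condition of Lemma D.1, because $\kappa>\nu$. The partial-path bound in Lemma D.2 keeps $|\Delta_j|<1$, so each required inverse exists.

The two log-determinants differ in total by at most $C_h\sum_lt_l^{-\kappa}\le1$. By Lemma B.3, $p_s^{m'}\ge c_0>0$ on the $(R+2)$-tube at time $s$. Every possible output $\omega'$ therefore satisfies

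$$W_m(\omega)\le(eM/c_0)\,W_{m'}(\omega').\tag{11}$$

**Counting preimages.** The construction outputs $\omega'$ with probability $\mathsf K(\omega,\omega')=\prod_l\mathsf K_l$, where $\mathsf K_l=\mathsf E_{k^{(l)}}(\omega_l,\omega_l')$ and $\omega_l$ is block $l$ of $\omega$.

The key point is that $k^{(l)}$ is computed from $w$ and the *later* blocks of $\omega$ and $\omega'$ alone. Extend $\mathsf K_l$ to all pairs of words by the same formula. Set it to zero if that computation fails, if $k^{(l)}$ violates (10), or if $\omega_l$ is not typical. This changes nothing for good $\omega$.

Now fix $\omega'$ and sum over $\omega_0$, then over $\omega_1$, and so on. When we sum over $\omega_l$, the only remaining factor that involves it is $\mathsf K_l$, and $k^{(l)}$ is fixed. Lemma D.1 gives

$$\sum_\omega\mathsf K(\omega,\omega')\le\exp\Big(C_h\sum_lt_l^{1-\kappa-\nu}\Big)\le e\tag{12}$$

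for large $s$, because $\kappa+\nu>1$. This is the step that requires $\theta>3/2$.

**Conclusion.** For good $\omega$ we have $\sum_{\omega'}\mathsf K(\omega,\omega')=1$. By (11) and (12),

$$\sum_{\omega\text{ good}}W_m(\omega)\le\frac{eM}{c_0}\sum_{\omega'\text{ admissible}}W_{m'}(\omega')\sum_\omega\mathsf K(\omega,\omega')\le\frac{e^2M}{c_0}\,p_T^{m'}(w).$$

Integrating over $w\in E$ and adding $\mathbb P_m(\mathcal G^c)\le\delta$ proves (1) for $T\ge2s$. Lemma B.3 covers the remaining $T$. ∎

## E Proof for Theorem 3.2

Here $V=\mathbb R^d$ and $r_t\to0$. Choose

$$\tfrac12<\kappa<\min\{a,\theta-1\},\qquad1-\kappa<\nu<\tfrac12,\qquad0<\tau<\min\{\gamma,\kappa+\nu-1\}.$$

Let $J=\lceil(1-\kappa)/\tau\rceil$. Reserve the end of training for $J$ consecutive blocks of lengths $\Lambda_l=\lfloor T^{1-l\tau}\rfloor$, for $l=1,\dots,J$.

Before these blocks, give both runs the same initialization and batches. Almost surely, at some large time $s$ both lie in the 1-tube and the batches are $(\gamma,s)$-regular. Interpolate linearly between the two values of $(w_s,m)$. Lemma B.2 bounds the distance between the runs at time $t$ by

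$$C(s/t)^a+C\sum_{j=s}^{t-1}j^{-\theta}(j/t)^a=o(t^{-\kappa}).$$

So with probability tending to 1, both runs enter the first block in the 1-tube, with difference $|\Delta|\le T^{-\kappa}$. They move only $o(1)$ afterwards.

In block $l$, let $\sigma$ be the initial time and choose $k$ by (9) with $z=-\Delta_\sigma$. Give the first run a uniform word and the second run a $k$-edit of it. Suppose that $T|\Delta|\le CT^{1-\kappa-(l-1)\tau}$ at the start of the block, which is true for $l=1$. Then $|k|$ obeys the same bound. By Lemma D.2, at the end of the block,

$$T|\Delta|\le C\big(1+T^{-\tau}\,T^{1-\kappa-(l-1)\tau}+T^{2-\theta-l\tau}\big)\le C\big(1+T^{1-\kappa-l\tau}\big).$$

This continues the induction, and after block $J$ we have $|\Delta|\le C/T$.

It remains to correct the law of the edited words. We have

$$|k|\Lambda_l^{-\nu}\le CT^{(1-\kappa-\nu+\tau)-l\tau(1-\nu)}\to0.$$

By Lemma D.1 and Hoeffding's inequality, each edited word is within $o(1)$ of uniform in total variation, conditionally on the past. Couple it maximally with an exactly uniform word, and continue with independent batches if any step fails. The second run is then exact SGD, and the total failure probability is $o(1)$.

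Finally, a uniformly shifted grid of mesh $\sigma_T$ separates two points at distance at most $C/T$ with probability at most $C\sqrt d/(T\sigma_T)\to0$. ∎

## F Proof for Theorem 3.3

The loss is a strictly monotone function of $x_1^\top w_T$, so we work with that quantity.

**Exposure.** Suppose $\kappa=\theta-1<\min\{a,1/2\}$. Run the argument of Appendix C with $\kappa<\nu<\min\{a,1/2\}$. Then $P=I$ and $r_\infty=0$, so we may center the clipping ball at 0. Now $v_T$ and $q$ are deterministic. By (8),

$$T^\kappa x_1^\top(r_T-v_T)\to mq\,x_1^\top(A-\kappa I)^{-1}x_1 .$$

The coefficient of $m$ is positive, so a threshold on the loss exposes the record.

**Protection.** If $a\ge1/2$, the claim follows from Theorem 3.1, since the loss is a function of $w_T$. Otherwise $\theta>1+a$. Let $\chi=|\Pi_ax_1|$ and $z=\Pi_ax_1/\chi$.

Fix $\delta$. Choose $R$ such that $\sup_{t\ge1}|r_t|\le R$ with probability at least $1-\delta/2$ under either bit. For small $h$ and large $s$, define the convex sets

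$$U=\{u_s+r:|r|\le R,\ |\Pi r|\le h\},\qquad U^+=\{u_s+r:|r|\le R+1,\ |\Pi r|\le2h\}.$$

Let $\mathcal G$ be the event that $w_s\in U$, that $p_s^m(w_s)\le M$, and that the batches are $(\gamma,s)$-regular. By Lemma 2.1, $\mathbb P_m(\mathcal G)\ge1-\delta$ once $s$ and then $M$ are large.

Condition on regular batches from time $s$ onward, which are independent of $w_s$. Let $Y_m(y)$ be the value of $x_1^\top w_T/\pi_{s,T}$ when $w_s=y$. The matrix product in Lemma B.2, with $j=s$, tends to $\Pi_a$ as $T\to\infty$. Taking $h$ small, then $s$ large, then $T$ large gives, for all $y\in U^+$ and $m\in[0,1]$,

$$\frac\chi2\le\partial_zY_m(y)\le\frac{3\chi}2,\qquad|\partial_mY_m(y)|\le C\sum_{j\ge s}j^{-\theta}(j/s)^a\le Cs^{1-\theta}\le\frac{\chi h}2 .$$

Consider any line parallel to $z$. By the intermediate value theorem, each value of $Y_m$ on its intersection with $U$ is also a value of $Y_{1-m}$ on its intersection with $U^+$. The derivative bounds and Fubini's theorem then give, for every Borel set $E$,

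$$\operatorname{vol}\{y\in U:Y_m(y)\in E\}\le3\operatorname{vol}\{y\in U^+:Y_{1-m}(y)\in E\}.$$

By Lemma B.3, $p_s^{1-m}\ge c_0>0$ on $U^+$. Averaging over the batches proves (1) with $e^\varepsilon=3M/c_0$ for all large $T$. Lemma B.3 covers the remaining $T$. ∎
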